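# Tracking Drifting Affine Fixed Points without Contraction: A Minimax Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy fixed-point iteration tracks a sequence of affine contractions with cumulative squared error of order $T^{2/3}W^{1/3}$, where $T$ is the horizon and $W$ bounds the squared variation of the fixed points. This guarantee does not limit how quickly the linear parts change. We ask which families of linear parts have this property, and answer the question for every compact family with unique fixed points. Only two rates occur. If no convex combination of the linear parts has eigenvalue one, the minimax error has order $T^{2/3}W^{1/3}$. Otherwise, for bounded targets, it has order $T^{4/5}W^{1/5}$. In the first case, a randomized linear method attains the rate under correlated noise with a constant independent of the dimension. This includes families on which stochastic approximation fails for every fixed matrix gain. A second method attains the optimal dependence on the family's distance from singularity, up to a polynomial factor in the dimension. The lower bound holds separately for each family.

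## 1 Introduction

A learner that regulates a changing system faces two unknowns: the location of the equilibrium and the system's response to a deviation from it. The equilibrium may move slowly while the response changes at every round.

Khodadadian (2026) studies this situation for affine maps $F_t(x)=M_tx+b_t$ with $\|M_t\|\le1-\kappa$. A tuned constant stepsize gives cumulative squared error $O(\kappa^{-4/3}(\tau\sigma^2T)^{2/3}W^{1/3})$, where $\sigma^2$ and $\tau$ describe the size and correlation of the noise. The variation of $M_t$ does not appear in this bound. The reason is that a common contraction makes every mean update point toward the current target.

We ask what happens when that structure is removed. Suppose that $I-M_t$ varies arbitrarily in a known compact set of invertible matrices. Each map still has a unique fixed point, but an observed residual no longer indicates a direction of progress. Nor can the current matrix be identified, since it may change after every observation. We show that tracking is always possible and determine its cost.

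**Our contributions.**

1. **Tracking without contraction.** If every matrix in the convex hull of the family is invertible, the three-term bound for contractions continues to hold, with a larger constant that is independent of the dimension (Theorem 2). A fixed matrix gain cannot achieve this (Proposition 3).

2. **The parameter that replaces the contraction gap.** The smallest singular value $\kappa$ over the convex hull enters the optimal error as $\kappa^{-4/3}$ (Theorems 4 and 6).

3. **A second rate.** Every compact family of invertible matrices admits error $O(T^{4/5}W^{1/5})$ on bounded targets. Temporal correlation affects only a lower-order term (Theorem 5).

4. **A lower bound for each family.** The slower rate is unavoidable whenever the convex hull contains a singular matrix. No family has an intermediate rate (Theorem 6 and Corollary 7).

Section 2 reviews related work, Section 3 defines the problem, and Sections 4 and 5 state and discuss the results. The appendix contains all proofs.

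## 2 Related work

**Tracking.** Hadiji et al. (2026) bound the error of contractive algorithms by the squared variation of the target. Cutler et al. (2023) and Bastianello et al. (2024) allow noise under strong convexity and contraction, respectively. The closest work is Khodadadian (2026), from which we take the objective and the covariance condition. Its lower bounds concern one known scalar linear part, for which the problem reduces to Sobolev sequence estimation (Sadhanala et al., 2016).

**Uncertain gains.** Adaptive stochastic approximation estimates a fixed Jacobian and inverts it (Wei, 1987). Robust integral control gives conditions under which one gain stabilizes a family of systems (Morari, 1985; Simpson-Porco, 2021). Scheinker and Krstić (2013) use dithering to stabilize systems with unknown, changing control directions. The regret bounds of Minasyan et al. (2021) for unknown time-varying systems depend on the variability of the system matrices.

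**The cost of information.** Lower bounds in which accurate actions are uninformative appear in dynamic pricing (Broder and Rusmevichientong, 2012) and bandit convex optimization (Shamir, 2013). We use this mechanism, with the loss of information caused by switching. Our classification is analogous to that of partial-monitoring games (Bartók et al., 2014).

**Techniques.** Choosing a window at a random scale is due to Drucker (2013); see also Qiao and Valiant (2019). We extend this idea from averages to ordered products of matrix averages. We also use approachability (Blackwell, 1956), one-point gradient estimates (Flaxman et al., 2005), moment comparisons for Gaussian mixtures (Wu and Yang, 2020), and Assouad's method (Tsybakov, 2009).

## 3 Problem formulation

Fix $T\ge2$. Vectors carry the Euclidean norm, and matrices carry the operator norm unless a Frobenius subscript $F$ is shown. Let $\mathcal A$ be a known nonempty compact set of invertible real $d\times d$ matrices. Consider a deterministic sequence
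$$F_t(x)=M_tx+b_t,\qquad A_t:=I-M_t\in\mathcal A,\qquad \theta_t:=A_t^{-1}b_t .$$
Thus $\theta_t$ is the fixed point of $F_t$. Writing $s_{\min}$ for the smallest singular value, define
$$L=\max_{A\in\mathcal A}\|A\|,\qquad \kappa_0=\min_{A\in\mathcal A}s_{\min}(A),\qquad \kappa=\min_{A\in\operatorname{conv}\mathcal A}s_{\min}(A).$$
We call $\kappa$ the *hull gap*. It may be zero, although $\kappa_0>0$. For the family $\{I-M:\|M\|\le1-\kappa\}$, the hull gap equals the contraction gap.

**Observations.** At round $t$, the learner chooses $x_t$ using past observations and a private random seed. It then receives a noisy evaluation of $F_t$ at $x_t$, or equivalently the residual
$$y_t=F_t(x_t)+\xi_t-x_t=A_t(\theta_t-x_t)+\xi_t .$$

**Noise assumptions.** Throughout, the noise sequence is generated independently of the seed and does not depend on the queries.

**Assumption 1 (Temporal correlation).** There are $\sigma>0$ and $\tau\ge1$ such that, for all deterministic matrices $C_t$,
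$$\mathbb E\Big\|\sum_tC_t\xi_t\Big\|^2\le\tau\sigma^2\sum_t\|C_t\|^2 .$$

In the *Gaussian model*, the $\xi_t$ are independent $\mathcal N(0,\sigma^2I/d)$ vectors. Assumption 1 then holds with $\tau=1$, and $\mathbb E\|\xi_t\|^4\le3\sigma^4$.

**Tracking objective.** Define
$$\mathcal E_T=\sum_{t=1}^T\mathbb E\|x_t-\theta_t\|^2,\qquad W_T=\sum_{t=1}^{T-1}\|\theta_{t+1}-\theta_t\|^2 .$$
The error is measured at the queried points, so it includes the cost of exploration.

For $W>0$ and $B\in(0,\infty]$, let $\Theta_T(W,B)$ contain the target sequences with $\theta_1=0$, $W_T\le W$ and $\max_t\|\theta_t\|\le B$. The minimax error in the Gaussian model is
$$\mathcal R_T(\mathcal A,W,B)=\inf_{\text{learners}}\ \sup_{A_1,\dots,A_T\in\mathcal A}\ \sup_{\theta\in\Theta_T(W,B)}\mathcal E_T .$$
The letter $C$ without a subscript denotes a universal constant.

## 4 Main results

Our three methods divide time into epochs of $n$ rounds. Each keeps a center $z$ fixed during an epoch, queries near it, and then replaces it by a new center $z^+$.

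### 4.1 A dimension-free tracking bound

Suppose $\kappa>0$. Put $K=L/\kappa$ and fix any $A_\circ\in\mathcal A$. The first method applies a polynomial approximation of the inverse to an average of the unknown matrices. It uses a randomly chosen time scale, so that successive matrix-vector products behave as if they involved the same matrix.

The method uses integers $m,H$ and coefficients $c_1,\dots,c_m$ that depend only on $K$; Appendix B specifies them. Given $\eta\in(0,1]$, set $D=H^m$, $h=\lceil H/\eta\rceil$ and $n=hm^D$. The *level-$k$ intervals* divide an epoch into $m^k$ consecutive parts of equal length. The first center is a deterministic point $x_1$.

**Algorithm 1: one epoch of random-scale tracking.**

1. Draw $k$ uniformly from $\{0,\dots,D-1\}$ and a level-$k$ interval $J$ uniformly. Let $I_1,\dots,I_m$ be its level-$(k+1)$ subintervals, in order. Draw independent uniform signs $s_t$.
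2. Query $x_t=z$ outside $I_2\cup\dots\cup I_m$. Write $\tilde y_t=-K^{-1}A_\circ^{-1}y_t$, and let $w_1$ be the average of $\tilde y_t$ over $I_1$.
3. For $j=2,\dots,m$, query $x_t=z+s_tw_{j-1}$ on $I_j$. Let $w_j$ be the average of $s_t\tilde y_t$ over $I_j$.
4. At the end of the epoch, set $z^+=z-\sum_{j=1}^mc_jw_j$.

**Theorem 2 (Tracking with an invertible hull).** *Suppose $\kappa>0$ and Assumption 1 holds. There is a constant $C_K$, depending only on $K=L/\kappa$, such that for every $\eta\in(0,1]$ Algorithm 1 satisfies*
$$\boxed{\ \mathcal E_T\le C_K\left(\frac{\|x_1-\theta_1\|^2}{\eta}+\frac{\eta\tau\sigma^2T}{L^2}+\frac{W_T}{\eta^2}\right).\ }$$

The targets need not be bounded. On $\Theta_T(W,\infty)$, the choices $x_1=0$ and $\eta=\min\{1,(L^2W/(\tau\sigma^2T))^{1/3}\}$ give
$$\mathcal E_T\le2C_K\big[(\tau\sigma^2T/L^2)^{2/3}W^{1/3}+W\big].$$

One might hope to deduce this from the contractive case by changing the norm and preconditioning the residual. The next result shows that this is impossible.

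**Proposition 3 (Fixed gains do not suffice).** *There is a finite family $\mathcal A\subset\mathbb R^{8\times8}$ with $\kappa>0$ such that, for every matrix $G$, some $A\in\mathcal A$ makes $GA$ have an eigenvalue with nonpositive real part.*

For this $A$, the iteration $x_{t+1}=x_t+\eta_tGy_t$ fails even without noise, drift or switching. The error's component along the corresponding left eigenvector never decreases in modulus, for any nonnegative stepsizes.

### 4.2 Optimal dependence on the hull gap

The constant $C_K$ supplied by our proof is very large. The second method obtains the correct power of $\kappa$ at a polynomial cost in the dimension. It chooses gains $G_t$ so that $G_tA_t$ averages to the identity.

Let $B<\infty$ and $\bar\sigma=\sigma+3LB$, and let $\Pi$ be the projection onto the centered ball of radius $B$. Start from $z=0$ and query
$$x_t=z+\rho u_t,\tag{1}$$
where $\rho>0$ and the $u_t$ are independent and uniform on the $2d$ signed coordinate vectors.

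**Algorithm 2: one epoch of tracking with balanced gains.** Number the rounds $1,\dots,n$ and set $R_1=0$.

1. At round $t$, let $G_t$ be the matrix of least Frobenius norm satisfying
$$\|G_t\|\le1/\kappa,\qquad\langle R_t,G_tA-I\rangle_F\le0\quad\text{for all }A\in\mathcal A.\tag{2}$$
2. Query as in (1). Set $\widehat A_t=-(d/\rho)y_tu_t^\top$ and $R_{t+1}=R_t+G_t\widehat A_t-I$.
3. At the end of the epoch, set $z^+=\Pi\big(z+n^{-1}\sum_tG_ty_t\big)$.

Appendix C shows that the convex constraints (2) are always feasible.

**Theorem 4 (Sharp power of the hull gap).** *Suppose $\kappa>0$, $B<\infty$, and the $\xi_t$ are independent and centered with $\mathbb E\|\xi_t\|^2\le\sigma^2$. There is a learner such that, for all $A_t\in\mathcal A$ and $\theta\in\Theta_T(W,B)$,*
$$\mathcal E_T\le C\,\frac{(d^2\bar\sigma^2T)^{2/3}W^{1/3}}{\kappa^{4/3}} .$$

### 4.3 Families with a singular hull

When $\kappa=0$, residuals can average to zero away from the target. Their squared norms remain informative. The third method uses the queries (1), starts from $z=0$, and updates
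$$z^+=\Pi\Big(z-\frac1{nL^2}\sum_{t=1}^ng_t\Big),\qquad g_t=\frac d{2\rho}\|y_t\|^2u_t .\tag{3}$$

**Theorem 5 (Tracking for every family).** *Suppose $B<\infty$, Assumption 1 holds, and $\mathbb E\|\xi_t\|^4\le3\sigma^4$. There is a learner such that, for all $A_t\in\mathcal A$ and $\theta\in\Theta_T(W,B)$,*
$$\mathcal E_T\le C\Big(\frac L{\kappa_0}\Big)^4\left[\Big(\frac{d\bar\sigma^2T}{L^2}\Big)^{4/5}W^{1/5}+\Big(\frac{\tau\sigma^2T}{L^2}\Big)^{2/3}W^{1/3}\right].$$

The first term dominates as $W/T\to0$, and it does not contain $\tau$.

### 4.4 A lower bound for every family

Define
$$\Psi=\min\left\{\Big(\frac{\sigma^2T}{d\kappa^2}\Big)^{2/3}W^{1/3},\ \Big(\frac{\sigma^2T}{dL^2}\Big)^{4/5}W^{1/5},\ WT^2,\ B^2T\right\},$$
where the first entry is infinite if $\kappa=0$. The last two entries bound the error of always predicting zero.

**Theorem 6 (Gaussian lower bound).** *For every $\mathcal A$, $T\ge2$, $W>0$ and $B\in(0,\infty]$,*
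$$\mathcal R_T(\mathcal A,W,B)\ge\Psi/512 .$$

**Corollary 7 (Minimax dichotomy).** *Fix $\mathcal A$, $\sigma$ and $B<\infty$. Uniformly over $T\ge2$ and $T^{-3/2}\le W\le T$,*
$$\boxed{\ \mathcal R_T(\mathcal A,W,B)\asymp\begin{cases}T^{2/3}W^{1/3},&\text{if }\operatorname{conv}\mathcal A\text{ contains no singular matrix},\\[2pt] T^{4/5}W^{1/5},&\text{otherwise.}\end{cases}\ }$$
*Moreover, if $B=\sigma/L$, then for all $T\ge2$ and $W>0$,*
$$\Psi/512\le\mathcal R_T(\mathcal A,W,B)\le Cd^2(L/\kappa_0)^4\,\Psi .$$
*The factor $(L/\kappa_0)^4$ can be omitted unless the second entry attains the minimum in $\Psi$.*

The second statement is uniform in $\kappa$. It therefore describes the transition between the two rates as the hull approaches a singular matrix.

**A two-matrix example.** Let $N=\begin{pmatrix}0&a\\0&0\end{pmatrix}$. Each of $N$, $N^\top$ and $-N^\top$ is nilpotent and hence contracts in some norm. For $p\in[0,1]$,
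$$\det\big(I-pN\mp(1-p)N^\top\big)=1\mp p(1-p)a^2 .$$
If $M_t\in\{N,N^\top\}$, the rate is $T^{2/3}W^{1/3}$ for $|a|<2$ and $T^{4/5}W^{1/5}$ for $|a|\ge2$. If $M_t\in\{N,-N^\top\}$, the faster rate holds for every $a$.

## 5 Discussion and comparison with prior work

Khodadadian (2026) shows that a common contraction suffices for the rate $T^{2/3}W^{1/3}$. Theorems 2 and 6 replace this sufficient condition by a necessary and sufficient one, also for unbounded targets. Theorem 4 shows that the factor $\kappa^{-4/3}$ survives when the contraction gap is replaced by the hull gap.

When a common contraction exists, the ordinary iteration remains preferable. Its constants are small and dimension-free at once, and its analysis permits noise that depends on the iterates. We do not determine the best $C_K$ or the optimal dependence on $d$ and $L/\kappa_0$. Our tuned methods also require knowledge of $W$ and the noise parameters.

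Two features of the model matter. First, the maps are fixed before the learner draws its seed. Second, the learner pays for the point at which it observes the map. If queries were free and only the centers were scored, the proof of Theorem 5 with $\rho=B$ would give $O(T^{2/3}W^{1/3}+W)$ for every family. The slower rate is therefore a cost of exploration.

### AI use statement

This manuscript, including its proofs, was written by an AI system and has not been refereed.

## Appendix roadmap

Appendix A contains four lemmas. Appendix B proves Theorem 2 and Proposition 3, Appendices C and D prove Theorems 4 and 5, and Appendix E proves the lower bound and the dichotomy.

We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. To complete the last epoch, keep $A_t$ and $\theta_t$ constant and set $\xi_t=0$ after round $T$. When discussing one epoch, we number its rounds $1,\dots,n$ and put
$$e=z-\theta_1,\qquad\varepsilon=\|e\|_{L^2},\qquad\varepsilon^+=\|z^+-\theta_{n+1}\|_{L^2},\qquad V=\sum_{t=1}^n\|\theta_{t+1}-\theta_t\|.$$

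## A Preliminary lemmas

**Lemma 8 (Summing over epochs).** *Let $\lambda\in(0,1]$, $c\ge1$ and $r\ge0$. Suppose that in every epoch*
$$\varepsilon^+\le(1-\lambda)\varepsilon+c(V+r),\qquad\max_{t\le n}\|x_t-\theta_t\|_{L^2}\le c(\varepsilon+V+r).$$
*Then $\mathcal E_T\le9c^4\lambda^{-2}(n\varepsilon_1^2+n^2W_T+Tr^2)$, where $\varepsilon_1$ is the value of $\varepsilon$ in the first epoch.*

*Proof.* Index the epochs by $i=1,\dots,N$, where $N=\lceil T/n\rceil$. Cauchy–Schwarz gives $\sum_iV_i^2\le nW_T$. Convexity gives $\varepsilon_{i+1}^2\le(1-\lambda)\varepsilon_i^2+2c^2(V_i^2+r^2)/\lambda$. Summing over $i<N$ and rearranging,
$$\sum_{i\le N}\varepsilon_i^2\le\frac{\varepsilon_1^2}\lambda+\frac{2c^2}{\lambda^2}\big(nW_T+(N-1)r^2\big).$$
The second hypothesis gives $\mathcal E_T\le3c^2(n\sum_i\varepsilon_i^2+n^2W_T+Tr^2)$. Combine these bounds using $n(N-1)\le T$. ∎

**Lemma 9 (A polynomial inverse).** *Fix $K\ge1$ and write $X(s)=(1-s)I/K+sX$. Let $\mathcal B_K$ consist of the real square matrices $X$, of any size, with $\|X\|\le1$ and $\|X(s)^{-1}\|\le K^2$ for all $s\in[0,1]$. There are $m\ge2$ and real $c_1,\dots,c_m$ such that*
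$$\Big\|I-\sum_{j=1}^mc_jX^j\Big\|\le\frac16\qquad\text{for all }X\in\mathcal B_K .$$

*Proof.* We use the method of continuity. Let $\mathcal P$ be the set of functions of $X$ that are uniform limits of real polynomials on $\mathcal B_K$. Polynomials are bounded on $\mathcal B_K$, so $\mathcal P$ is closed under sums, products and uniform limits. It contains $X(0)^{-1}=KI$.

Suppose $X(s)^{-1}\in\mathcal P$ and $|s-s'|\le1/(4K^2)$. Then $Q=X(s)^{-1}(X(s)-X(s'))$ lies in $\mathcal P$ and has norm at most $1/2$. Hence $X(s')^{-1}=\sum_{j\ge0}Q^jX(s)^{-1}\in\mathcal P$. After finitely many steps, $X^{-1}\in\mathcal P$. Choose a polynomial within $1/6$ of $X^{-1}$ and multiply it by $X$, appending a zero coefficient if needed. ∎

**Lemma 10 (Powers of a matrix martingale).** *Let $H\ge1$ and $0\le j<q$ be integers, and let $D=H^q$. For every matrix martingale $X_0,\dots,X_D$ with $\|X_k\|\le1$ and every deterministic unit vector $v$,*
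$$\Big(\frac1D\sum_{k=0}^{D-1}\mathbb E\|(X_{k+1}-X_k)X_k^jv\|^2\Big)^{1/2}\le\frac{3^j}{\sqrt H}.$$

*Proof.* We use strong induction on $j$, simultaneously for all $q>j$ and all martingales. For a random sequence $f_k$, write $[f]=(D^{-1}\sum_{k<D}\mathbb E\|f_k\|^2)^{1/2}$. Let $k'=H\lfloor k/H\rfloor$.

For each multiple $a$ of $H$, the vectors $X_kX_a^jv$, $a\le k\le a+H$, form a martingale bounded by one. Its expected squared increments sum to at most one. There are $D/H$ such groups, so
$$\big[(X_{k+1}-X_k)X_{k'}^jv\big]\le H^{-1/2}.$$
This settles $j=0$. For $j\geq1$, the identity $X^j-Y^j=\sum_{i<j}X^{j-1-i}(X-Y)Y^i$ gives
$$\big[(X_{k+1}-X_k)(X_k^j-X_{k'}^j)v\big]\le2\sum_{i<j}\big[(X_k-X_{k'})X_{k'}^iv\big]\le2\sum_{i<j}\big[(X_{k'+H}-X_{k'})X_{k'}^iv\big].$$
The last step is conditional Jensen's inequality at time $k$.

Each term on the right is the quantity in the lemma for the martingale $X_0,X_H,X_{2H},\dots$, which has $H^{q-1}$ increments. Since $i<q-1$, the induction hypothesis applies. The total is at most $(1+2\sum_{i<j}3^i)H^{-1/2}=3^jH^{-1/2}$. ∎

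**Lemma 11 (Information in one residual).** *Let $A$ be a random matrix with $\|A\|\le L$ and mean $\bar A$. Let $\mathsf P_w$ be the law of $Aw+\xi$, where $\xi\sim\mathcal N(0,s^2I)$ is independent of $A$. If $R=\max\{\|w\|,\|w'\|\}$, then*
$$D_{\rm KL}(\mathsf P_w\Vert\mathsf P_{w'})\le\frac{2\|\bar A(w-w')\|^2}{s^2}+\frac{24L^4R^2\|w-w'\|^2}{s^4}.$$

*Proof.* By scaling, assume $s=1$. Joint convexity bounds the divergence by $L^2\|w-w'\|^2/2$, which suffices if $2LR>1$.

Suppose $2LR\le1$. Translate both laws by $-\bar Aw'$, and put $U=Aw-\bar Aw'$ and $U'=Aw'-\bar Aw'$. Both vectors have norm at most $2LR$. Also, $\mathbb EU'=0$ and $\mathbb E\|U'\|^2\le L^2R^2\le1/4$.

Relative to the standard Gaussian measure $\gamma$, the translated laws have densities
$$f(y)=\mathbb Ee^{\langle U,y\rangle-\|U\|^2/2},\qquad g(y)=\mathbb Ee^{\langle U',y\rangle-\|U'\|^2/2}.$$
Jensen's inequality gives $g\ge e^{-1/8}$. For fixed vectors $a$ and $b$, the corresponding exponentials have inner product $e^{\langle a,b\rangle}=\sum_k\langle a^{\otimes k},b^{\otimes k}\rangle/k!$ in $L^2(\gamma)$. Bounding the KL divergence by the $\chi^2$ divergence therefore gives
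$$D_{\rm KL}\le e^{1/8}\int(f-g)^2d\gamma=e^{1/8}\sum_{k\ge1}\frac{\|\mathbb EU^{\otimes k}-\mathbb E(U')^{\otimes k}\|_F^2}{k!}.$$
The first summand equals $\|\bar A(w-w')\|^2$. For $k\ge2$, replacing one tensor factor at a time gives
$$\|U^{\otimes k}-(U')^{\otimes k}\|_F\le k(2LR)^{k-1}L\|w-w'\|\le2kL^2R\|w-w'\|.$$
Finally, $\sum_{k\ge2}k^2/k!=2e-1$ and $4e^{1/8}(2e-1)<24$. ∎

## B Proof of the dimension-free bound

### B.1 Proof of Theorem 2

Take $m$ and $c_j$ from Lemma 9, and set $S=\sum_j|c_j|$ and $H=\lceil36S^2m^39^m\rceil$.

Fix an epoch. Put $P_t=K^{-1}A_\circ^{-1}A_t$ and $\tilde\xi_t=-K^{-1}A_\circ^{-1}\xi_t$, so that
$$\tilde y_t=P_t(x_t-\theta_t)+\tilde\xi_t .$$
Note that $\|K^{-1}A_\circ^{-1}\|\le1/L$.

Write $P_J$ for the average of $P_t$ over an interval $J$. Every such average has the form $X=K^{-1}A_\circ^{-1}A$ with $A\in\operatorname{conv}\mathcal A$. It satisfies $\|X\|\le1$ and
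$$\|X(s)^{-1}\|=K\big\|((1-s)A_\circ+sA)^{-1}A_\circ\big\|\le K^2 .$$
Thus all these averages belong to $\mathcal B_K$.

**The measured products.** With $w_0=e$, the algorithm gives $w_j=P_{I_j}w_{j-1}+\zeta_j$, where
$$\zeta_1=\frac1{|I_1|}\sum_{t\in I_1}\big(P_t(\theta_1-\theta_t)+\tilde\xi_t\big),$$
$$\zeta_j=\frac1{|I_j|}\sum_{t\in I_j}s_t\big(P_te+P_t(\theta_1-\theta_t)+\tilde\xi_t\big)\qquad(j\ge2).$$
The random draws of this epoch are independent of $e$ and the noise sequence, and $|I_j|\ge h$. Orthogonality of the signs bounds the term containing $e$ by $\varepsilon/\sqrt h$ in $L^2$. The drift term is at most $V$. Assumption 1, applied conditionally on the draws, bounds the noise term. Hence
$$\|\zeta_j\|_{L^2}\le\varepsilon/\sqrt h+V+r,\qquad r:=\frac\sigma L\sqrt{\tau/h}.\tag{4}$$

**Replacing the product by a power.** We have
$$w_j-P_J^je=P_{I_j}(w_{j-1}-P_J^{j-1}e)+(P_{I_j}-P_J)P_J^{j-1}e+\zeta_j .\tag{5}$$
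To control the middle term, choose a round of the epoch uniformly. Let $X_k$ be the average of $P_t$ over the level-$k$ interval containing that round. Then $X_0,\dots,X_D$ is a martingale, and each subinterval of a level-$k$ interval has conditional probability $1/m$. For a deterministic unit vector $v$ and $1\le j\le m$, Lemma 10 with $q=m$ gives
$$\mathbb E\|(P_{I_j}-P_J)P_J^{j-1}v\|^2\le\frac mD\sum_{k<D}\mathbb E\|(X_{k+1}-X_k)X_k^{j-1}v\|^2\le\frac{m9^m}H .$$
Apply this conditionally on $e$. Iterating (5) and using (4) and $h\ge H$, we obtain
$$\|w_j-P_J^je\|_{L^2}\le m\Big(3^m\sqrt{m/H}\,\varepsilon+\frac{\varepsilon}{\sqrt h}+V+r\Big)\le\frac\varepsilon{3S}+m(V+r).$$

**Completion.** The new error is
$$z^+-\theta_{n+1}=\Big(I-\sum_jc_jP_J^j\Big)e-\sum_jc_j(w_j-P_J^je)+\theta_1-\theta_{n+1}.$$
Lemma 9 and the preceding estimate give $\varepsilon^+\le\varepsilon/2+(1+Sm)(V+r)$.

For the queries, $\|x_t-\theta_t\|\le\|e\|+V+\sum_{j=1}^m\|w_j\|$. By (4), $\|w_j\|_{L^2}\le\varepsilon+m(\varepsilon+V+r)$. Lemma 8 therefore applies with $\lambda=1/2$ and $c=1+Sm+m+m^2$. Since $n\le2Hm^D/\eta$ and $r^2\le\eta\tau\sigma^2/L^2$, the theorem follows. ∎

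### B.2 Proof of Proposition 3

It suffices to construct a finite family with $\kappa>0$ and
$$0\in\operatorname{conv}\{A^{-1}:A\in\mathcal A\}.\tag{6}$$
Indeed, the claim is immediate if $G$ is singular. Otherwise, (6) gives an $A$ with $\operatorname{tr}(A^{-1}G^{-1})\le0$. Then $(GA)^{-1}$, and hence $GA$, has an eigenvalue with nonpositive real part.

Call a tuple $(N_1,\dots,N_6)$ of $8\times8$ matrices *spanning* if the adjugates of its linear combinations span all $8\times8$ matrices. Equivalently, the coefficient array of the polynomial map $x\mapsto\operatorname{adj}(\sum_ix_iN_i)$ has a nonzero $64\times64$ minor. Each such minor is a polynomial in the entries of the tuple.

**A complex spanning tuple.** Let $U$ and $Z$ be the shift and clock matrices. They satisfy $U^8=Z^8=I$ and $ZU=\omega UZ$, where $\omega$ is a primitive eighth root of unity. The matrices $U^iZ^l$, $0\le i,l\le7$, form a basis. Consider the tuple
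$$(I,\ U,\ Z,\ U^{-1},\ Z^{-1},\ UZ^{-1}).$$
For every linear combination $X$ of these matrices, the span of the adjugates contains $(I-tX)^{-1}$ for small $t$. It therefore contains every power of $X$. The $q$-binomial formula gives
$$(aU+bZ)^j=\sum_{i=0}^j\binom ji_{\!\omega}a^ib^{j-i}U^iZ^{j-i},$$
and the coefficients $\binom ji_\omega$ are nonzero for $j\le7$. So the span contains $U^iZ^l$ whenever $i+l\le7$. The same argument for $U^{-1}$ and $Z^{-1}$ covers $i+l\ge9$, and the powers of $UZ^{-1}$ cover $i+l=8$.

Thus some minor is a nonzero polynomial. It cannot vanish on a nonempty open set of real tuples, so real spanning tuples are dense.

**The family.** Let $O_0,\dots,O_6$ represent left multiplication by seven orthonormal octonions, so that $\|\sum_ix_iO_iv\|=\|x\|\|v\|$. Choose a real spanning tuple so close to $(O_1,\dots,O_6)$ that every nontrivial real combination of $O_0,N_1,\dots,N_6$ is invertible.

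Choose $Y_1,\dots,Y_{64}\in\operatorname{span}(N_1,\dots,N_6)$ whose inverses form a basis. Zero is an interior point of $\operatorname{conv}\{\pm Y_j^{-1}\}$. Hence $\mathcal A=\{\alpha O_0\pm Y_j:j\le64\}$ satisfies (6) for small $\alpha>0$. Every matrix in its convex hull has coefficient $\alpha$ on $O_0$ and is therefore invertible. Compactness gives $\kappa>0$. ∎

## C Proof of the bound with balanced gains

*Proof of Theorem 4.* Put $a=d^2\bar\sigma^2T/\kappa^2$ and $\Gamma=a^{2/3}W^{1/3}$. Choose
$$n=\lceil(a/W)^{1/3}\rceil,\qquad\rho=\frac{6d\bar\sigma}{\kappa\sqrt n}.$$
Then $T\rho^2\le36\Gamma$. If $\rho>B$, always predict zero, which costs at most $TB^2\le36\Gamma$. Otherwise run Algorithm 2. In that case $\sqrt n\ge18$, so $n^2W\le4\Gamma$.

**Feasibility.** The function $\langle R_t,GA-I\rangle_F$ is affine in each of $G$ and $A$. The minimax theorem gives
$$\min_{\|G\|\le1/\kappa}\ \max_{A\in\operatorname{conv}\mathcal A}\langle R_t,GA-I\rangle_F=\max_{A\in\operatorname{conv}\mathcal A}\ \min_{\|G\|\le1/\kappa}\langle R_t,GA-I\rangle_F\le0,$$
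because $G=A^{-1}$ is admissible on the right. Thus (2) is feasible.

**The gains average to an inverse.** Condition on the history before the epoch, and let $\mathbb E_t$ also condition on its rounds before $t$. Since $\|x_t-\theta_t\|\le3B$, we have $\mathbb E_t\|y_t\|^2\le\bar\sigma^2$. Since $\mathbb Eu_t=0$ and $\mathbb Eu_tu_t^\top=I/d$,
$$\mathbb E_t\widehat A_t=A_t,\qquad\mathbb E_t\|G_t\widehat A_t\|_F^2\le\beta^2,\qquad\beta:=\frac{d\bar\sigma}{\kappa\rho}=\frac{\sqrt n}6 .$$
Also $\|I\|_F\le\beta$, because $\bar\sigma\ge\kappa\rho$. By (2),
$$\mathbb E_t\|R_{t+1}\|_F^2\le\|R_t\|_F^2+2\langle R_t,G_tA_t-I\rangle_F+4\beta^2\le\|R_t\|_F^2+4\beta^2 .$$
Let $S_t=\sum_{i<t}(G_iA_i-I)$. Then $R_t-S_t$ is a martingale whose increments have second moment at most $\beta^2$. Consequently,
$$(\mathbb E\|S_t\|_F^2)^{1/2}\le3\beta\sqrt n=n/2\qquad(t\le n+1).\tag{7}$$

**One epoch.** Before projection, the new error equals
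$$\frac1n\sum_t(G_tA_t-I)(\theta_t-z)+\frac1n\sum_t(\theta_t-\theta_{n+1})+\frac1n\sum_tG_t(\xi_t-\rho A_tu_t).$$
Summation by parts rewrites the first term as
$$\frac1n\Big(S_{n+1}(\theta_n-z)-\sum_{t=2}^nS_t(\theta_t-\theta_{t-1})\Big).$$
The vectors multiplying the matrices $S_t$ are fixed under our conditioning. By (7), this term has conditional $L^2$ norm at most $\|e\|/2+V$.

The second term has norm at most $V$. The third is an average of martingale differences, with conditional $L^2$ norm at most $\bar\sigma/(\kappa\sqrt n)\le\rho$. Projection does not increase the distance to $\theta_{n+1}$. Removing the conditioning gives
$$\varepsilon^+\le\varepsilon/2+2V+\rho,\qquad\|x_t-\theta_t\|_{L^2}\le\varepsilon+V+\rho .$$
Lemma 8 with $\varepsilon_1=0$ yields $\mathcal E_T\le576(n^2W+T\rho^2)\le C\Gamma$. ∎

## D Proof of the bound for every family

*Proof of Theorem 5.* Put $b=d\bar\sigma^2/L^2$ and $b'=\tau\sigma^2/L^2$. Let $\Gamma=(bT)^{4/5}W^{1/5}+(b'T)^{2/3}W^{1/3}$, and choose
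$$n=\big\lceil\max\{(bT/W)^{2/5},(b'T/W)^{1/3}\}\big\rceil,\qquad\rho^2=b/\sqrt n .$$
Then $T\rho^2+Tb'/n\le\Gamma$. If $\rho>B$, predicting zero costs at most $\Gamma$. Otherwise use (3). In that case $\sqrt n\ge9$, so $n^2W\le4\Gamma$.

Condition on $z$ and the entire noise sequence. The vectors $g_t$ in the epoch are then independent. Expanding $\|y_t\|^2$ and using the symmetry of $u_t$ shows that their conditional means are
$$\bar g_t=A_t^\top A_t(z-\theta_t)-A_t^\top\xi_t .$$
Minkowski's inequality gives $\mathbb E\|y_t\|^4\le3\bar\sigma^4$, so $\mathbb E\|g_t\|^2\le d^2\bar\sigma^4/\rho^2$. Therefore
$$\Big\|\frac1{nL^2}\sum_t(g_t-\bar g_t)\Big\|_{L^2}\le\frac b{\rho\sqrt n}=\rho .$$
Assumption 1 bounds $(nL^2)^{-1}\sum_tA_t^\top\xi_t$ by $\sqrt{b'/n}$ in $L^2$.

The symmetric matrix $Q=(nL^2)^{-1}\sum_tA_t^\top A_t$ has spectrum in $[\lambda,1]$, where $\lambda=\kappa_0^2/L^2$. Apart from the two random terms just bounded, the new error before projection is
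$$(I-Q)e+(\theta_1-\theta_{n+1})-\frac1{nL^2}\sum_tA_t^\top A_t(\theta_1-\theta_t).$$
Thus $\varepsilon^+\le(1-\lambda)\varepsilon+2V+r$, where $r=\rho+\sqrt{b'/n}$. Also $\|x_t-\theta_t\|_{L^2}\le\varepsilon+V+r$. Lemma 8 gives $\mathcal E_T\le C\lambda^{-2}\Gamma$. ∎

## E Proof of the lower bound and the dichotomy

### E.1 Proof of Theorem 6

We construct a random instance, drawn before the interaction, and bound the average error from below. The same bound then holds for the worst deterministic instance.

Choose a finitely supported distribution on $\mathcal A$, with mean $\bar A$, and a unit vector $v$ such that $\|\bar Av\|=\kappa$. Draw $A_1,\dots,A_T$ independently from this distribution. Put
$$s^2=\sigma^2/d,\qquad\Delta=\sqrt{W/T},\qquad\delta^2=\frac\Psi{64T}.$$
The four entries of $\Psi$ give
$$\kappa^2\delta^3\le2^{-9}s^2\Delta,\qquad L^4\delta^5\le2^{-15}s^4\Delta,\qquad\delta\le\Delta T/8,\qquad\delta\le B.\tag{8}$$
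We must show that the average error is at least $T\delta^2/8$.

If $\delta<\Delta$, take $\theta_1=0$ and let $\theta_t=\pm\delta v/2$, with independent uniform signs, for $t\ge2$. These sequences belong to $\Theta_T(W,B)$. Since $x_t$ is independent of the sign at round $t$, the average error is at least $(T-1)\delta^2/4\ge T\delta^2/8$.

**The targets.** Now assume $\delta\ge\Delta$ and let $n=\lceil\pi\delta/\Delta\rceil$. Then $4\le n\le5\delta/\Delta\le T$. Form $\lfloor T/n\rfloor$ consecutive blocks of $n$ rounds, each with an independent uniform sign. At position $i=1,\dots,n$ in a block, the target is
$$\theta_i^\pm=\pm\delta\sin\big(\pi(i-1)/n\big)\,v,$$
according to the block's sign. The target is zero after the last block. Every increment, including those between blocks, has norm at most $\pi\delta/n\le\Delta$. All these sequences therefore belong to $\Theta_T(W,B)$.

**Information in a block.** Fix a block. Let $\mathbb P_\pm$ be the joint law of the seed and the observations through the end of the block, conditional on its sign. Let $\ell_\pm$ be the corresponding expected error within the block. We claim that
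$$\ell_++\ell_-\ge n\delta^2/2.\tag{9}$$
We may assume $\ell_+\le n\delta^2$.

The two laws agree before the block. At its $i$th round, the conditional laws of the observation are $\mathsf P_w$ and $\mathsf P_{w'}$, where $w=\theta_i^+-x_i$ and $w'=\theta_i^--x_i$. The difference $w-w'$ is parallel to $v$ and has norm at most $2\delta$. In particular, $\max\{\|w\|,\|w'\|\}^2\le2\|w\|^2+8\delta^2$. The chain rule and Lemma 11 give
$$D_{\rm KL}(\mathbb P_+\Vert\mathbb P_-)\le\frac{8n\kappa^2\delta^2}{s^2}+\frac{192L^4\delta^2(\ell_++4n\delta^2)}{s^4}\le\frac{40}{2^9}+\frac{4800}{2^{15}}<\frac12,$$
where we used $n\le5\delta/\Delta$ and (8). By Pinsker's inequality, $\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le1/2$.

**Completion.** For every sequence of queries,
$$\sum_{i=1}^n\big(\|x_i-\theta_i^+\|^2+\|x_i-\theta_i^-\|^2\big)\ge2\delta^2\sum_{i=1}^n\sin^2\frac{\pi(i-1)}n=n\delta^2 .$$
Integrating against $\min(\mathbb P_+,\mathbb P_-)$, which has mass at least $1/2$, proves (9). Each block therefore contributes average error at least $n\delta^2/4$. There are at least $T/(2n)$ blocks, so the total is at least $T\delta^2/8=\Psi/512$. ∎

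### E.2 Proof of Corollary 7

For $T^{-3/2}\le W\le T$,
$$T^{2/3}W^{1/3}\le T^{4/5}W^{1/5}\le\min\{WT^2,T\}.$$
The first statement follows from Theorem 6, together with Theorem 4 if $\kappa>0$ and Theorem 5 if $\kappa=0$.

Now let $B=\sigma/L$, so that $\bar\sigma=4\sigma$. Denote the entries of $\Psi$ by $\Psi_1,\dots,\Psi_4$. We bound $\mathcal R_T$ by each of them.

- If $\kappa>0$, Theorem 4 gives $\mathcal R_T\le Cd^2\Psi_1$.
- If $W\le B^2T$, the second term in Theorem 5 is at most the first, so $\mathcal R_T\le Cd^{8/5}(L/\kappa_0)^4\Psi_2$. If $W>B^2T$, predicting zero costs at most $B^2T\le(B^2T)^{4/5}W^{1/5}=d^{4/5}\Psi_2$.
- Since $\|\theta_t\|^2\le\min\{TW,B^2\}$, predicting zero costs at most $\min\{\Psi_3,\Psi_4\}$.

Taking the smallest of these bounds and applying Theorem 6 completes the proof. ∎
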